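# Nested Proximal-Point Methods for Federated Optimization under Arbitrary Pairwise Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order similarity between clients is a main tool for saving communication in Federated Learning. Methods such as Acc-S-DANE summarize it by one constant, so their guarantees do not distinguish an unstructured population from a clustered or low-dimensional one. We determine the complexity of convex federated optimization, up to a subpolynomial factor, for **every** matrix of pairwise second-order dissimilarities. Let $e_k$ be the average cost of the best $k$-median clustering of the $n$ clients, and let $\Gamma=\max_k ke_k$. We show that $n+\sqrt{\Gamma/\mu}$ client contacts are necessary for every randomized algorithm, and we attain this bound with a new method, N-DANE. The same method is almost optimal in rounds and in gradient evaluations. For clients lying along a curve of length $\Delta$, it needs about $n+\sqrt{\Delta/\mu}$ contacts, where Acc-S-DANE guarantees $n\sqrt{\Delta/\mu}$. For balanced populations it samples uniformly and never needs to know which clients are similar.

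## 1 Introduction

In federated learning, a server trains a model on data that remain with the clients. Reaching a client is expensive, so the basic question is how often the server must do so.

DANE [20] communicates less when the local functions have similar curvature. Jiang, Rodomanov and Stich [12] stabilized and accelerated it. Their method Acc-S-DANE needs $\tilde O(\sqrt{\delta/\mu})$ rounds, where $\delta$ is an averaged dissimilarity constant, if all $n$ clients join every round. To allow partial participation, they measure the dissimilarity inside a cohort of size $s$ and take the worst cohort.

For $s=2$, their condition bounds the Lipschitz constant $\delta_{ij}$ of $\nabla(f_i-f_j)$ by the same number for all pairs. This discards useful information. Clients may fall into groups, or vary gradually with location or time. Each client then has close neighbours, although a typical pair is far apart. We ask what this structure is worth: *given the whole matrix $(\delta_{ij})$, how much communication is needed?*

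**Contributions.** The answer is governed by the $k$-median costs $e_k$ of the matrix, through $\Gamma=\max_k ke_k$.

- We develop N-DANE. Up to a subpolynomial factor, it uses $\sqrt{1+e_1/\mu}$ rounds, $n+\sqrt{\Gamma/\mu}$ contacts and $n+\sqrt{(\Gamma+L)/\mu}$ gradient evaluations (Theorem 1). These bounds hold for general smooth convex clients and do not depend on the dimension.
- We prove matching lower bounds for every matrix and every randomized first-order algorithm, with messages of unrestricted length (Theorem 4).
- We obtain the round complexity for every cap on the number of clients per round, without assuming bounded gradient variance (Corollary 3).
- We show that, for balanced populations, the structure can be exploited without identifying it (Corollary 5).

| Algorithm | Rounds | Client contacts |
|---|---|---|
| Mini-batch Katyusha [1] | $\sqrt{L/\mu}$ | $n+\sqrt{nL/\mu}$ |
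| Acc-Extragradient [14] | $\sqrt{\delta_{\max}/\mu}$ | $n\sqrt{\delta_{\max}/\mu}$ |
| Acc-S-DANE [12] | $\sqrt{\delta/\mu}$ | $n\sqrt{\delta/\mu}$ |
| Catalyzed SVRP [13], AccSVRS [16] | $n+n^{3/4}\sqrt{\delta/\mu}$ | $n+n^{3/4}\sqrt{\delta/\mu}$ |
| **N-DANE and lower bound (this work)** | $\sqrt{e_1/\mu}$ | $n+\sqrt{\Gamma/\mu}$ |

*Table 1. Ill-conditioned regime. Logarithms are omitted, as is a subpolynomial factor for N-DANE. Remark 2 compares the constants.*

**Related Work.** Arjevani and Shamir [3] proved the basic round lower bound under similarity. Client sampling was studied in [13, 16], and Wang [22] gives bounds under a participation cap in terms of an anchor constant and an average constant. Bylinkin et al. [6] separate the complexities of two parts of an objective with different similarity constants.

The closest precedent for using the geometry of the population is due to Allen-Zhu, Yuan and Sridharan [2], who speed up the training of linear models from one given clustering. Hofmann et al. [11] share stored gradients between neighbouring data points. Yi et al. [24] use stratified cohorts that are kept for several rounds. To our knowledge, no earlier work gives matching bounds for a general dissimilarity matrix. Appendix A credits the techniques we use.

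## 2 Problem Setup and Background

Our problem is
$$
\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad n\ge2. \tag{1}
$$
Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with $\mu>0$.

In a *round*, the server chooses some clients and sends each a message. Each chosen client queries values and gradients of its own function and replies. One exchange with one client is a *contact*.

**Main objective:** minimize rounds and contacts. **Secondary objective:** minimize the total number of gradient queries.

**Notation:** The minimizer of $f$ is $x^\star$, and $D:=\|x^0-x^\star\|$. The Bregman divergence is $B_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$. For a number $\nu\ge0$, we write $\varphi\preceq\psi+\nu$ if $\psi+\frac\nu2\|\cdot\|^2-\varphi$ is convex.

**Definition 1 (Pairwise Dissimilarity).** Let $(\delta_{ij})$ be a pseudometric on $[n]$. The functions have dissimilarity $(\delta_{ij})$ if $\nabla(f_i-f_j)$ is $\delta_{ij}$-Lipschitz for all $i,j$.

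The smallest such constants always form a pseudometric bounded by $L$. We therefore assume $\delta_{ij}\le L$. The definition gives $f_i\preceq f_j+\delta_{ij}$.

**Definition 2 (Clustering Profile).** For $k\in[n]$, let
$$
e_k:=\min_{S\subseteq[n],\,|S|=k}\ \frac1n\sum_{i=1}^n\min_{j\in S}\delta_{ij},\qquad \Gamma:=\max_{k\in[n]}k\,e_k .
$$

The following populations all have diameter $\Delta$. The entries hold up to constants.

| Population | $e_1$ | $\Gamma$ |
|---|---|---|
| All pairs at distance $\Delta$ | $\Delta$ | $n\Delta$ |
| $m\ge2$ equal clusters, distance $\Delta$ across and $\Delta'$ within | $\Delta$ | $m\Delta+n\Delta'$ |
| Grid on a torus of fixed dimension $p$ | $\Delta$ | $n^{1-1/p}\Delta$ |
| Cycle | $\Delta$ | $\Delta$ |
| One outlier, all others at distance $0$ | $\Delta/n$ | $\Delta/n$ |

### 2.1 Proximal-Point Methods on a Cohort

The accelerated proximal-point method [10, 17] reduces an $m$-strongly convex problem to about $\sqrt{\lambda/m}$ problems with regularization $\lambda$. DANE solves a regularized problem by repeatedly minimizing a cheaper model that has the correct gradient at an anchor point.

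We alternate these two reductions. At regularization $\lambda$, we will show that a model built from about $\sqrt{\Gamma/\lambda}$ clients suffices. Cohorts of this size are contacted about $\sqrt{\lambda/\mu}$ times in total. Every scale $\lambda$ therefore costs about $\sqrt{\Gamma/\mu}$ contacts.

## 3 Nested DANE

Fix an integer $q\ge1$ and let $J:=q^2$. Let $c$ be a client attaining the minimum in $e_1$. The regularization levels are
$$
E:=\max\{\mu,2^{J+4}e_1\},\quad \lambda_0:=\max\{\mu,E/n^2\},\quad b:=(E/\lambda_0)^{1/J},\quad \lambda_l:=b^l\lambda_0\quad(0\le l\le J).
$$

**Sampling.** Define the radius $r_i(\lambda)$ by
$$
\frac1n\sum_{j=1}^n\big(r_i(\lambda)-\delta_{ij}\big)_+=\lambda . \tag{2}
$$
Isolated clients have large radii. Choose scores $a_i$, with mean $\bar a$, such that
$$
a_i\ge\max_l\frac{r_i(\lambda_l)}{\sqrt{\lambda_l}},\qquad a_i\ge\frac{\bar a}2,\qquad \bar a\le2(J+1)\big(\sqrt E+3\sqrt\Gamma\big). \tag{3}
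$$
Lemma 6 constructs such scores. Put $p_i:=a_i/(n\bar a)$ and $g_i:=(\bar a/a_i)f_i$, so that $f=\mathbb E_{i\sim p}\,g_i$. The remaining parameters are
$$
\bar L:=4L+(J+2)E,\quad \chi:=\frac{\bar L}\mu,\quad \theta:=\frac1{200Jb},\quad \eta:=\frac\theta\chi,\quad N:=\Big\lceil\log_{1+\theta}\frac{16}\eta\Big\rceil,\quad \beta:=\frac\theta{N+1},
$$
$$
M:=\Big\lceil4\ln\frac\chi{\eta^2}\Big\rceil,\quad \omega:=\frac1\beta+\ln\frac{2n(J+1)}{\eta^2},\quad K_l:=\frac{\bar a}{\sqrt{\lambda_l}},\quad s_l:=1+\big\lceil2^{J+7}\omega K_l\big\rceil .
$$

**Ray Regularization.** The gradient error of a DANE model at $x$ accumulates along the segment from the anchor $z$ to $x$. For non-quadratic functions, the curvature on that segment may be absent at $x$, where it is needed to damp the error. We carry it to $x$ with the operators
$$
(\mathsf T_z\varphi)(x):=\sum_{k=0}^N\frac{\varphi(z+t_k(x-z))}{t_k},\qquad \mathsf R_z\varphi:=\varphi+\beta\,\mathsf T_z\varphi,\qquad t_k:=(1+\theta)^{k-N}.
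$$

A *level-$l$ problem* is a function
$$
G=\mathbb E_{i\sim\pi}\,\mathsf Sg_i+\tfrac\lambda2\|\cdot\|^2+\text{affine},\qquad \lambda_l\le\lambda\le(l+1)E. \tag{4}
$$
Here $\pi$ is a distribution on $[n]$, and $\mathsf S$ is a composition of at most $l$ operators $\mathsf R_z$, possibly with different anchors. For a list $Q$ of clients, the *cohort model* of $G$ at $z$ is
$$
G_Q(x):=G(z)+\langle\nabla G(z),x-z\rangle+\frac\lambda2\|x-z\|^2+\frac1{|Q|}\sum_{i\in Q}B_{\mathsf R_z\mathsf Sg_i}(x,z). \tag{5}
$$

---

**Algorithm 1: N-DANE.** Output $\hat x=\mathrm{Acc}_0(f,\mu,x^0,\varepsilon)$.

$\mathrm{Acc}_l(F,m,x,\zeta)$. Set $\alpha=\sqrt{m/(2\lambda_l)}$ and $v=x$. Repeat $\lceil\frac2\alpha\ln\frac{4\chi}\zeta\rceil$ times, then return $x$:

1. $y=(x+\alpha v)/(1+\alpha)$.
2. $x^+=\mathrm{Solve}_l\big(F+\frac{\lambda_l}2\|\cdot-y\|^2,\ y\big)$.
3. $v\leftarrow x+(x^+-x)/\alpha$, then $x\leftarrow x^+$.

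$\mathrm{Solve}_l(G,x)$ for $l<J$. Set $l^+=\min\{l+q,J\}$. Repeat $M$ times, then return $x$:

4. $z=\mathrm{Solve}_{l+1}\big(G+\frac{\lambda_{l+1}}2\|\cdot-x\|^2,\ x\big)$.
5. Collect $\nabla\mathsf Sg_i(z)$ from the clients in the support of $\pi$. Draw a list $Q$ of $s_l$ independent samples from $\pi$.
6. Let $x$ be the projection of $\mathrm{Acc}_{l^+}(G_Q,\lambda_l,z,\eta^2)$ onto the ball with center $z$ and radius $\|\nabla G(z)\|/\lambda_l$.

$\mathrm{Solve}_J(G,x)$. Set $W=\mathbb E_{i\sim\pi}[\bar a/a_i]$. Repeat $M$ times, then return $x$:

7. Compute $\nabla G(x)$ by contacting the support of $\pi$.
8. Client $c$ runs the fast gradient method from $x$ on
$$U(y):=G(x)+\langle\nabla G(x),y-x\rangle+WB_{\mathsf Sf_c}(y,x)+\Big(\frac\lambda2+\frac E{16}\Big)\|y-x\|^2,$$
for enough steps to shrink the distance to $\arg\min U$ by the factor $\eta$. The result replaces $x$.

---

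Every call to $\mathrm{Solve}_l$ receives a level-$l$ problem. Additive constants such as $G(z)$ need not be computed.

**Theorem 1.** *Consider Algorithm 1 for problem (1) with dissimilarity $(\delta_{ij})$, and let $\varepsilon\in(0,1)$. Then $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon D^2$. Let*
$$P:=q^2+\log_2(nL/\mu),\qquad \Xi:=n^{7/q}P^{O(q^2)}\ln(2/\varepsilon).$$
*The algorithm uses at most*

- *$\Xi\sqrt{1+e_1/\mu}$ rounds,*
- *$\Xi\,\big(n+\sqrt{\Gamma/\mu}\big)$ contacts,*
- *$\Xi\,\big(n+\sqrt{(\Gamma+L)/\mu}\big)$ gradient queries.*

*Each message holds at most $q+2$ vectors and $O(1)$ scalars, and the clients keep no state.*

For fixed $q$, the overhead is $\tilde O(n^{7/q})$. The choice $q=\lceil\log_2^{1/3}(nL/\mu)\rceil$ gives $\Xi=(nL/\mu)^{o(1)}\ln(2/\varepsilon)$.

**Remark 2.** Let $h_i=f-f_i$. The constant $\delta$ of [12] satisfies $\frac1n\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2$, and $\delta_{\max}$ is the largest Lipschitz constant of any $\nabla h_i$. One may thus take $\delta_{ij}\le\min\{L,2\delta_{\max},\sqrt{2n}\,\delta\}$. Since $e_k\le(1-k/n)\max\delta_{ij}$,
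$$\Gamma\le\min\{nL,\ n\delta_{\max},\ n^{3/2}\delta\}.$$
For convex clients, our contact bound is therefore never worse than those in Table 1, apart from the overhead. For rounds we have $e_1\le2\delta_{\max}$, but either of $e_1$ and $\delta$ can be the smaller one.

**Partial Client Participation.** Suppose that at most $s$ clients may join a round. A round with $m$ contacts can be split into $\lceil m/s\rceil$ admissible rounds. Conversely, $R$ admissible rounds contain at most $sR$ contacts. Theorems 1 and 4 then give the following.

**Corollary 3.** *Up to a factor $(nL/\mu)^{o(1)}$, the optimal number of rounds for accuracy $\varepsilon=1/100$ with at most $s\le n$ clients per round is*
$$\sqrt{\frac{e_1}\mu}+\frac1s\Big(n+\sqrt{\frac\Gamma\mu}\Big).$$

When $\Gamma\ge n^2\mu$, a cap of $s=\sqrt{\Gamma/e_1}$ already gives the full-participation rate. This threshold is of order $\sqrt m$ for $m$ tight clusters, and constant for a cycle.

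## 4 Lower Bounds

We now show that none of the three bounds can be substantially improved, whatever the matrix.

**Theorem 4.** *Fix any pseudometric $(\delta_{ij})$ on $[n]$, any $\mu>0$, and $L\ge\max\{3\mu,\max\delta_{ij}\}$. Consider a randomized algorithm that knows these data. It may use arbitrary messages, stateful clients and adaptive client selection. Suppose it uses at most $R$ rounds, $C$ contacts and $T$ queries in a dimension $d\ge(nL/\mu)^{c_0}\ln(T+2)$, where $c_0$ is an absolute constant. If $\mathbb E\|\hat x-x^\star\|^2\le D^2/100$ on every instance, then*
$$
R=\Omega\Big(1+\sqrt{\frac{e_1}{\mu\ln n}}\Big),\qquad C=\Omega\Big(n+\sqrt{\frac\Gamma\mu}\Big),\qquad T=\Omega\Big(n+\sqrt{\frac{\Gamma+L}\mu}\Big).
$$

In the hard instances every $f_i$ is $\mu$-strongly convex, as assumed in [12]. The proof builds $k$ disjoint Lipschitz bumps from an optimal $k$-median clustering. Each pair of bumps carries its own hard chain.

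## 5 Unknown Similarity Structure

Algorithm 1 uses the matrix only through $e_1$, the client $c$ and one score per client. Call the matrix *balanced* if its rows are permutations of one another. The first four examples in Section 2 are balanced.

**Corollary 5.** *For a balanced matrix, Theorem 1 holds with uniform sampling, $a_i=\sqrt E+3\sqrt\Gamma$, and an arbitrary client $c$.*

*Proof.* Every client attains $e_1$. The radii (2) do not depend on $i$, so Lemma 6(ii) gives (3). ∎

The server then needs only the two numbers $e_1$ and $\Gamma$ from the matrix. It still matches a lower bound that holds for algorithms knowing all of $(\delta_{ij})$.

## 6 Conclusion

The $k$-median costs of a population determine its optimal numbers of rounds, contacts and gradient queries, and one method attains all three up to a subpolynomial factor.

The result has limitations. The overhead is large, and we make no claim about practical performance. The analysis needs every $f_i$ to be convex, and the server must be able to contact a chosen cohort repeatedly. It remains open whether the overhead can be made polylogarithmic, and how much it costs to learn the scores of an unbalanced population.

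# Appendix

## A More Related Work

The radii (2) are due to Mettu and Plaxton [18], and their sum is related to facility location in [4]. We use them in the role of sensitivities [15] or ridge leverage scores [7]. Alternating sparsification with acceleration follows recursive preconditioning for linear systems [21]. Lemma 10 uses the replace-one stability argument [5, 19]. The difficulty that changing curvature causes for variance reduction appears in [9], where it is handled by an extra assumption. We handle it with the ray regularizer. The lower bound combines the alternating chain of [3] with hidden directions and flattened links as in [23].

## B Technical Preliminaries

### B.1 Basic Facts

We use three standard facts; see [8] for the third.

**(F1)** If $\varphi$ is $\Lambda$-smooth with minimum $\varphi^\star$, then $\|\nabla\varphi\|^2\le2\Lambda(\varphi-\varphi^\star)$. So $\sqrt{\varphi-\varphi^\star}$ is $\sqrt{\Lambda/2}$-Lipschitz, and
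$$\varphi(y)-\varphi^\star\le2(\varphi(x)-\varphi^\star)+\Lambda\|y-x\|^2.$$

**(F2)** Let $F$ be $m$-strongly convex and $\Lambda\ge m$. The envelope $F_\Lambda(y):=\min_x\{F(x)+\frac\Lambda2\|x-y\|^2\}$ is $\Lambda$-smooth and $\frac m2$-strongly convex, with the same minimizer as $F$. The inner minimum is attained at $y-\nabla F_\Lambda(y)/\Lambda$.

**(F3)** Let $\varphi$ be $\Lambda$-smooth and $\alpha^2\Lambda$-strongly convex, with minimizer $x_\varphi$. Define $\Phi(x,v):=\varphi(x)-\varphi^\star+\frac{\alpha^2\Lambda}2\|v-x_\varphi\|^2$. If $y=\frac{x+\alpha v}{1+\alpha}$, $x^+=y-\nabla\varphi(y)/\Lambda$ and $v^+=x+(x^+-x)/\alpha$, then $\Phi(x^+,v^+)\le(1-\alpha)\Phi(x,v)$.

The operators $\mathsf T_z$ and $\mathsf R_z$ are linear, preserve convexity, and map affine functions to affine functions. They multiply the Hessian of $\|\cdot\|^2$ by at most $N+1$ and $1+\theta$, respectively. Since $(1+\theta)^J\le2$,
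$$
\varphi\preceq\psi+\nu\quad\Longrightarrow\quad \mathsf S\varphi\preceq\mathsf S\psi+2\nu\quad\text{and}\quad \mathsf T_z\varphi\preceq\mathsf T_z\psi+(N+1)\nu. \tag{6}
$$
By (3), $\bar a/a_i\le2$. Hence each $\mathsf Sg_i$ is convex and $4L$-smooth. All level problems, and the function $U$, are $\bar L$-smooth.

### B.2 Useful Lemmas

**Lemma 6.** *For every $\lambda>0$:*

*(i) $r_i(\lambda)\ge\lambda$ and $r_i(\lambda)\le r_j(\lambda)+\delta_{ij}$;*

*(ii) $\frac1n\sum_ir_i(\lambda)\le\lambda+3\sqrt{\Gamma\lambda}$;*

*(iii) $\delta_{jc}\le2r_j(E)$.*

*Moreover, scores satisfying (3) exist, and $K_l\ge1$.*

*Proof.* The left side of (2) is continuous and strictly increasing in the radius, and it is at most the radius. The triangle inequality gives $(r_j+\delta_{ij}-\delta_{im})_+\ge(r_j-\delta_{jm})_+$ for all $m$. This proves (i).

For (ii), take an optimal $k$-median clustering. Let $V$ be a cluster with center $o$, and put $e_V=\frac1n\sum_{i\in V}\delta_{io}$. By (2), $\lambda\ge\frac{|V|}nr_o-e_V$. With (i), this gives $\frac1n\sum_{i\in V}r_i\le\lambda+2e_V$. Summing over clusters,
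$$\frac1n\sum_ir_i\le k\lambda+2e_k.$$
Choose $k=\min\{n,1+\lfloor\sqrt{\Gamma/\lambda}\rfloor\}$. Then $k\lambda\le\lambda+\sqrt{\Gamma\lambda}$. Also $e_k\le\sqrt{\Gamma\lambda}$, because $e_n=0$ and $e_k\le\Gamma/k$.

For (iii), let $r=r_j(E)$ and suppose $\delta_{jc}>2r$. Every $m$ with $\delta_{jm}<r$ then has $\delta_{mc}>r\ge r-\delta_{jm}$. Averaging gives $e_1>E$, a contradiction.

Finally, let $a_i'=\sum_{l=0}^Jr_i(\lambda_l)/\sqrt{\lambda_l}$ and $a_i=a_i'+\frac1n\sum_ja_j'$. Then (3) follows from (ii). For any scores satisfying (3), part (i) gives $K_l\ge1$. ∎

**Lemma 7 (Ray Inequality).** *Let $\phi$ be convex and $\bar L$-smooth, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Put $\hat\phi=\mathsf R_0\phi$. Then $0\le\phi\le\hat\phi\le(1+\theta)\phi$, and for all $x,x'$,*
$$
\hat\phi(x')-\hat\phi(x)\le2\Big[\theta\langle\nabla\phi(x),x\rangle+B_{\mathsf T_0\phi}(x',x)+\bar Lt_0\|x\|\,\|x'-x\|\Big]. \tag{7}
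$$

*Proof.* The first claim follows from $0\le\phi(tx)\le t\phi(x)$ for $t\in[0,1]$, and $\beta(N+1)=\theta$.

For any points $u,u',v$,
$$\langle\nabla\phi(v)-\nabla\phi(u),u'-u\rangle=B_\phi(u,v)+B_\phi(u',u)-B_\phi(u',v).$$
Here $B_\phi(u',v)\ge0$ and $B_\phi(u,v)\le\langle\nabla\phi(v)-\nabla\phi(u),v-u\rangle$. Take $u=t_kx$, $v=t_{k+1}x$ and $u'=t_kx'$. Write $w=x'-x$ and $d_k=\nabla\phi(t_kx)$. Since $t_{k+1}-t_k=\theta t_k$, dividing by $t_k$ gives
$$
\langle d_{k+1}-d_k,w\rangle\le\theta\langle d_{k+1}-d_k,x\rangle+\frac{B_\phi(t_kx',t_kx)}{t_k}.
$$
Fix $m\in\{0,\dots,N\}$. Sum over $k<m$, and add $\langle d_0,w\rangle+B_\phi(t_mx',t_mx)/t_m$ to both sides:
$$
\frac{\phi(t_mx')-\phi(t_mx)}{t_m}\le\theta\langle d_m-d_0,x\rangle+\sum_{k\le m}\frac{B_\phi(t_kx',t_kx)}{t_k}+\langle d_0,w\rangle .
$$
By convexity, $0\le\langle d_0,x\rangle\le\langle d_m,x\rangle\le\langle\nabla\phi(x),x\rangle$. The sum is at most $B_{\mathsf T_0\phi}(x',x)$, and $\|d_0\|\le\bar Lt_0\|x\|$. So the right side is at most the bracket in (7), which is nonnegative. Finally, $\hat\phi(x')-\hat\phi(x)$ is a positive combination of the left sides with total weight $1+\theta\le2$. ∎

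**Lemma 8.** *Let $F$ be $m$-strongly convex with minimizer $x_F$, where $\mu\le m\le\lambda_l$. Suppose that, conditionally on the past, line 2 satisfies $\mathbb E\|x^+-y^+\|^2\le\eta^2\|y-y^+\|^2$, where $y^+$ is the exact proximal point. Then $\mathrm{Acc}_l(F,m,x_0,\zeta)$ returns $x$ with $\mathbb E\|x-x_F\|^2\le\zeta\|x_0-x_F\|^2$.*

*Proof.* Apply (F3) to $\varphi=F_{\lambda_l}$. By (F2), both $\|x-x_F\|^2$ and $\|v-x_F\|^2$ are at most $4\Phi/m$. Hence
$$\|y-y^+\|^2\le\|y-x_F\|^2\le4\Phi/m.$$
An error $\xi=x^+-y^+$ changes $v^+$ by $\xi/\alpha$. Using (F1), it changes the square root of each of the two summands of $\Phi$ by at most $\sqrt{\lambda_l/2}\,\|\xi\|$. So $\sqrt{\Phi^+}\le\sqrt{(1-\alpha)\Phi}+\sqrt{\lambda_l}\|\xi\|$. Minkowski's inequality gives
$$
\sqrt{\mathbb E\Phi^+}\le\Big(1-\frac\alpha2+\frac{\sqrt2\,\eta}\alpha\Big)\sqrt{\mathbb E\Phi}\le\Big(1-\frac\alpha4\Big)\sqrt{\mathbb E\Phi},
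$$
because $\alpha^2\ge1/(2\chi)$ and $\eta\le1/(200\chi)$. Initially $\Phi\le\lambda_l\|x_0-x_F\|^2$. After $r$ iterations, the mean squared error is therefore at most $4\chi e^{-\alpha r/2}\|x_0-x_F\|^2$. ∎

## C Proofs for N-DANE (Algorithm 1)

### C.1 Properties of Random Cohorts

Define the following functions of a client $j$:
$$
u_{i,l}(j):=\frac{(r_i(\lambda_l)-\delta_{ij})_+}{a_j\sqrt{\lambda_l}},\qquad u_*(j):=\frac{\delta_{jc}}{2a_j\sqrt E}.
$$
By Lemma 6 and (3), they take values in $[0,1]$. Call a distribution $\pi$ *$l$-good* if
$$
\mathbb E_\pi u_{i,l'}\ge\frac{2^{-l}}{K_{l'}}\quad(i\in[n],\ l\le l'\le J),\qquad \mathbb E_\pi u_*\le\frac{2^{l-J-5}}{K_J}. \tag{8}
$$
An $l$-good distribution is good at all higher levels. The distribution $p$ is $0$-good, since $\mathbb E_pu_{i,l}=1/K_l$ and $\mathbb E_pu_*=e_1/(2EK_J)$.

**Lemma 9.** *Let $l<J$, let $\pi$ be $l$-good, and draw $i_1,\dots,i_s$ independently from $\pi$, where $s=s_l$. Each of the following events has probability at least $1-\eta^2$.*

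*(a) The empirical distribution is $(l+1)$-good.*

*(b) For all $i\in[n]$, $\ g_i\preceq\frac\beta4\sum_{m=2}^sg_{i_m}+K_l\lambda_l$.*

*Proof.* Let $X$ be a sum of independent $[0,1]$-valued variables. Chernoff's bounds state that $\Pr[X<h/2]\le e^{-h/8}$ if $\mathbb EX\ge h$, and $\Pr[X>2h]\le e^{-h/3}$ if $\mathbb EX\le h$.

Apply them with $h$ equal to $s$ times each threshold in (8). Then $h\ge128\omega$ for the lower bounds, and $h\ge4\omega$ for the upper bound. There are at most $2n(J+1)$ conditions, and each fails with probability at most $e^{-\omega}$. This proves (a).

The same argument applies to the last $s-1$ samples. With probability at least $1-\eta^2$,
$$\sum_{m\ge2}u_{i,l}(i_m)\ge64\omega\ge4/\beta\quad\text{for all }i.$$
Fix $i$, let $r=r_i(\lambda_l)$, and let $I=\{m\ge2:\delta_{i,i_m}<r\}$. Then
$$\sum_{m\in I}\frac1{a_{i_m}}\ge\frac{\sqrt{\lambda_l}}r\cdot\frac4\beta\ge\frac4{\beta a_i}.$$
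So there are coefficients $0\le\kappa_m\le\beta/(4a_{i_m})$, for $m\in I$, with sum $1/a_i$. For these $m$ we have $f_i\preceq f_{i_m}+r$. Since all the functions are convex,
$$
\frac{f_i}{a_i}\preceq\sum_{m\in I}\kappa_mf_{i_m}+\frac r{a_i}\preceq\frac\beta4\sum_{m\ge2}\frac{f_{i_m}}{a_{i_m}}+\sqrt{\lambda_l}.
$$
Multiplying by $\bar a$ proves (b). ∎

Part (b) holds at every point of $\mathbb R^d$, although the union bound runs only over clients. This is why the analysis does not depend on the dimension.

### C.2 One-Step Recurrence

**Lemma 10.** *Let $G$ be a level-$l$ problem with $l<J$ and $l$-good $\pi$. Fix $z$, draw $Q$ as in line 5, and let $x_Q$ minimize $G_Q$. Then*
$$\mathbb E\,G(x_Q)-G^\star\le6\theta\,\mathcal E,\qquad\text{where }\ \mathcal E:=\|\nabla G(z)\|^2/\lambda_l .$$

*Proof.* Translate so that $z=0$. Write $s=s_l$, $\phi_i=B_{\mathsf Sg_i}(\cdot,0)$ and $\hat\phi_i=\mathsf R_0\phi_i$. With $\Psi(x)=G(0)+\langle\nabla G(0),x\rangle+\frac\lambda2\|x\|^2$, we have
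$$G=\Psi+\mathbb E_\pi\phi_i,\qquad G_Q=\Psi+\frac1s\sum_{i\in Q}\hat\phi_i.$$
Both functions are $\lambda_l$-strongly convex and have gradient $\nabla G(0)$ at $0$. Their minimizers thus have norm at most $\rho:=\|\nabla G(0)\|/\lambda_l$. Note that $\bar L\rho^2\le\chi\mathcal E$.

*Bias.* Let $x_G$ minimize $G$. Then $\mathbb E_\pi\phi_i(x_G)\le B_G(x_G,0)\le-\langle\nabla G(0),x_G\rangle\le\mathcal E$. By Lemma 7,
$$\mathbb E\,G_Q(x_Q)\le\mathbb E\,G_Q(x_G)\le G^\star+\theta\mathcal E. \tag{9}$$

*Replacing one client.* Let $Q'$ be $Q$ with its first entry $i$ replaced by an independent sample $i'$. Put $x=x_Q$, $x'=x_{Q'}$ and
$$Y:=\hat\phi_i(x')-\hat\phi_i(x)+\hat\phi_{i'}(x)-\hat\phi_{i'}(x').$$
Since $i'$ is independent of $x$, we have $\mathbb E\,G(x)\le\mathbb E[\Psi(x)+\hat\phi_{i'}(x)]$. By exchangeability, $\mathbb E\,G_Q(x)=\mathbb E[\Psi(x)+\hat\phi_i(x)]$. The symmetry between $i$ and $i'$ then gives
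$$\mathbb E\,G(x)\le\mathbb E\,G_Q(x)+\tfrac12\mathbb EY. \tag{10}$$
Let $G_0=G_Q-\frac1s\hat\phi_i$ be the part common to both models. Optimality of $x$ and $x'$ yields
$$\frac Ys=B_{G_Q}(x',x)+B_{G_{Q'}}(x,x')\ge B_{G_0}(x',x)+B_{G_0}(x,x'). \tag{11}$$

*Bounding $Y$.* Suppose event (b) of Lemma 9 holds. By (6), every client $j$ satisfies
$$\mathsf T_0\phi_j\preceq\frac\beta4\sum_{m\ge2}\mathsf T_0\phi_{i_m}+2(N+1)K_l\lambda_l.$$
As $s\ge8(N+1)K_l$, this implies $B_{\mathsf T_0\phi_j}\le\frac s4B_{G_0}$.

Apply (7) to $\phi_i$ at $(x,x')$ and to $\phi_{i'}$ at $(x',x)$, and add. By (11), the two Bregman terms contribute at most $Y/2$. The two terms with $t_0$ contribute at most $8\bar Lt_0\rho^2\le\theta\mathcal E/2$, since $t_0\le\theta/(16\chi)$. Rearranging,
$$Y\le4\theta\big[\langle\nabla\phi_i(x),x\rangle+\langle\nabla\phi_{i'}(x'),x'\rangle\big]+\theta\mathcal E .$$
Both inner products are always nonnegative. Each has expectation at most $\mathcal E$, by exchangeability and
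$$\frac1s\sum_{j\in Q}\langle\nabla\phi_j(x),x\rangle\le\langle\nabla G_Q(x)-\nabla G_Q(0),x\rangle=-\langle\nabla G(0),x\rangle\le\mathcal E.$$

If event (b) fails, we still have $Y\le\hat\phi_i(x')+\hat\phi_{i'}(x)\le2\bar L\rho^2\le2\chi\mathcal E$. Hence
$$\mathbb EY\le(9\theta+2\chi\eta^2)\mathcal E\le10\theta\mathcal E.$$
Combining this with (9) and (10) proves the lemma. ∎

**Lemma 11.** *Let $G$ be a level-$l$ problem with $l$-good $\pi$ and minimizer $x_G$. Then $\mathrm{Solve}_l(G,x_0)$ returns $x$ with $\mathbb E\|x-x_G\|^2\le\eta^2\|x_0-x_G\|^2$.*

*Proof.* Let $\mathcal G=G(x)-G^\star$ at the start of a repetition. It suffices to show that the expected gap after the repetition is at most $\frac34\mathcal G$, because $\chi(3/4)^M\le\eta^2$. We use downward induction on $l$.

*Level $J$.* By (8), $\mathbb E_\pi[(\bar a/a_i)\delta_{ic}]=2\bar a\sqrt E\,\mathbb E_\pi u_*\le E/16$. By (6), the Bregman divergences of $\mathbb E_\pi\mathsf Sg_i$ and $W\mathsf Sf_c$ at $(y,x)$ differ by at most $\frac E{16}\|y-x\|^2$. Therefore
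$$G\le U\le G+\tfrac E8\|\cdot-x\|^2.$$
Let $x_U$ minimize $U$. Since $G$ is $E$-strongly convex, $G(x_U)\le U(x_G)\le G^\star+\mathcal G/4$. Also $\frac E2\|x-x_U\|^2\le U(x)-U(x_U)\le\mathcal G$. By (F1), the new gap is at most $\mathcal G/2+2\chi\eta^2\mathcal G\le\frac34\mathcal G$.

*Level $l<J$.* Let $z^+$ be the exact solution in line 4. Then $\nabla G(z^+)=\lambda_{l+1}(x-z^+)$ and $\frac{\lambda_{l+1}}2\|x-z^+\|^2\le\mathcal G$. The induction hypothesis and $\bar L\eta\le\lambda_{l+1}$ give
$$\mathbb E\|\nabla G(z)\|^2\le(\lambda_{l+1}+\bar L\eta)^2\|x-z^+\|^2\le8\lambda_{l+1}\mathcal G.$$
Thus $\mathbb E\,\mathcal E\le8b\,\mathcal G$.

Condition on $z$, and let $\tilde x$ be the result of line 6. The ball in that line has radius $\rho$ and contains $x_Q$. So the projection does not increase the distance to $x_Q$, and $\|\tilde x-x_Q\|\le2\rho$ always.

For every $Q$ in event (a) of Lemma 9, the induction hypothesis and Lemma 8 give $\mathbb E[\|\tilde x-x_Q\|^2\mid Q]\le\eta^2\rho^2$. Averaging over all $Q$ gives $\mathbb E\|\tilde x-x_Q\|^2\le5\eta^2\rho^2$. By (F1) and Lemma 10,
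$$\mathbb E[G(\tilde x)-G^\star\mid z]\le(12\theta+5\chi\eta^2)\,\mathcal E\le13\theta\,\mathcal E.$$
The expected new gap is at most $104\,\theta b\,\mathcal G\le\frac34\mathcal G$. ∎

### C.3 Complexity (Proof of Theorem 1)

Since $p$ is $0$-good, Lemmas 8 and 11 give the accuracy claim.

For the costs, note that $E\le2^{J+4}L$ and $1\le b\le n^{2/J}$. So $\ln\chi$, $\ln(1/\eta)$ and $M$ are $O(P)$, while $N=O(JbP)$ and $\omega=O(J^2b^2P)$. Line 6 makes at most $A_0\sqrt{\lambda_{l^+}/\lambda_l}$ calls to $\mathrm{Solve}_{l^+}$, where $A_0=O(P)$. Put
$$A:=2M(1+A_0),\qquad Z:=2^{J+8}\omega\,b^{q/2}\le P^{O(J)}n^{5/q}.$$

**Rounds and contacts.** Let $R_l$ and $C_l(m)$ be the largest numbers of rounds and contacts in a call to $\mathrm{Solve}_l$ whose distribution has at most $m$ clients in its support. We have $R_J=2M$ and $C_J(m)\le M(m+1)$. For $l<J$, the gradients collected in line 5 determine both $\nabla G(z)$ and the linear part of $G_Q$. Hence
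$$
R_l\le M\Big[1+R_{l+1}+A_0\sqrt{\tfrac{\lambda_{l^+}}{\lambda_l}}\,R_{l^+}\Big],\qquad
C_l(m)\le M\Big[m+C_{l+1}(m)+A_0\sqrt{\tfrac{\lambda_{l^+}}{\lambda_l}}\,C_{l^+}(s_l)\Big].
$$
Also $\sqrt{\lambda_{l^+}/\lambda_l}\;s_l\le ZK_l$ and $\sqrt{\lambda_{l^+}/\lambda_l}\;K_{l^+}=K_l$. Downward induction gives
$$R_l\le A^{J-l+1}\sqrt{E/\lambda_l},\qquad C_l(m)\le A^{J-l+1}(m+ZK_l).$$

The outermost loop makes $O\big(P\sqrt{\lambda_0/\mu}\,\ln\frac2\varepsilon\big)$ calls to $\mathrm{Solve}_0$, and $n\sqrt{\lambda_0/\mu}\le n+\sqrt{E/\mu}$. Up to a factor $P^{O(J)}\ln\frac2\varepsilon$, the algorithm therefore uses
$$\sqrt{E/\mu}\ \text{ rounds}\qquad\text{and}\qquad n+\sqrt{E/\mu}+Z\bar a/\sqrt\mu\ \text{ contacts}.$$
The stated bounds follow from (3), $E\le\mu+2^{J+4}e_1$ and $e_1\le\Gamma$.

**Messages.** An operator is added to $\mathsf S$ only when the level rises by $q$ or reaches $J=q^2$. So $\mathsf S$ has at most $q$ factors. A message from the server consists of their anchors, the evaluation point and, in line 8, one gradient, together with $O(1)$ scalars. A reply is one vector.

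**Gradient queries.** One evaluation of $\nabla\mathsf Sf_i$ costs at most $(N+2)^q\le P^{O(q)}n^{2/q}$ queries. A contact in line 5 or 7 needs one evaluation. Line 8 needs $O(P\sqrt{\bar L/E})$ evaluations and runs at most once per round. In total it needs $P^{O(J)}\sqrt{L/\mu}\,\ln\frac2\varepsilon$ evaluations. Adding these counts gives the claim. ∎

## D Proofs for the Lower Bounds

Throughout, $x^0=0$ and the algorithm is as in Theorem 4.

### D.1 Chains Carried by Disjoint Bumps

**Lemma 12.** *Let $w_{a,\sigma}:[n]\to[0,L]$, for $a\in[m]$ and $\sigma\in\{0,1\}$, have disjoint supports. Suppose each is $2$-Lipschitz with respect to $(\delta_{ij})$ and has mean $\gamma$. Put $H=\lfloor\sqrt{\gamma/\mu}/24\rfloor$. Then $R\ge H/2$ and $\min\{C,T\}\ge mH/2$.*

*Proof.* We may assume $H\ge1$.

**The instance.** Draw a uniformly random orthonormal system $v_{a,t}$, for $a\in[m]$ and $t\in[H]$. Set
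$$y_{a,t}=\langle v_{a,t},x\rangle,\qquad y_{a,0}=1,\qquad \nu(x)=\sqrt{1+\|x\|^2},\qquad \tau=\frac{\mu}{6LH\sqrt{mH}}.$$
*Link* $(a,t)$ is the function $\frac12\big(y_{a,t-1}-y_{a,t}-\tau\nu(x)\big)_+^2$. Let $F_{a,\sigma}$ be the sum of the links $(a,t)$ with $t\equiv\sigma\pmod2$, and define
$$f_i(x)=\mu\|x\|^2+\frac1{16}\sum_{a,\sigma}w_{a,\sigma}(i)F_{a,\sigma}(x).$$

Within one $F_{a,\sigma}$, the gradients of the differences $y_{a,t-1}-y_{a,t}$ are orthogonal and have norm at most $\sqrt2$. Moreover $\|\nabla\nu\|\le1$, the eigenvalues of $\nabla^2\nu$ lie in $[0,1/\nu]$, and $y_{a,t-1}-y_{a,t}\le2\nu$. So, almost everywhere, the eigenvalues of $\nabla^2F_{a,\sigma}$ lie in
$$\big[-2\tau H,\ (\sqrt2+\tau\sqrt H)^2\big]\subset[-4,4].$$

Each client has at most one nonzero coefficient $w_{a,\sigma}(i)$, and it is at most $L$. Thus $f_i$ is $\mu$-strongly convex and $L$-smooth. The difference $f_i-f_j$ has at most two terms, each with a coefficient of size at most $\delta_{ij}/8$. Hence Definition 1 holds.

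**The minimizer.** The objective $f$ equals $\mu\|x\|^2$ plus $\gamma/16$ times the sum of all links. Evaluating at $\sum_{a,t}v_{a,t}$ gives $f(x^\star)\le\mu mH$, so $D^2\le mH$.

By symmetry and uniqueness, all chains have the same coordinates $y_t^\star$ at $x^\star$. Therefore
$$\sum_t\big(y^\star_{t-1}-y^\star_t-\tau\nu(x^\star)\big)_+^2\le32\mu H/\gamma.$$
By Cauchy–Schwarz, for every $t$,
$$1-y_t^\star\le H\sqrt{32\mu/\gamma}+H\tau\sqrt{1+mH}\le\tfrac12. \tag{12}$$

**A truncated execution.** Keep a counter $k_a$ for each chain, initially $0$. Run the algorithm with oracles that omit all links $(a,t)$ with $t\ge k_a+2$. After each round, increase $k_a$ by one if some client holding link $(a,k_a+1)$ made a query. Stop after $R$ rounds, and allow each client at most $T$ queries.

At the start of a round, the whole state depends only on the algorithm's coins and the *revealed* vectors $v_{a,t}$ with $t\le k_a$. During the round, a client holding link $(a,k_a+1)$ also sees $v_{a,k_a+1}$. Each client holds links of one parity only. So both vectors in any of its omitted links are unseen by it.

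Conditionally on what a party has seen, each unseen vector is uniform on the unit sphere of a subspace of dimension at least $d-mH$. For a query or output $x$ and an unseen vector $v$, concentration on the sphere gives
$$\Pr\big[|\langle v,x\rangle|>\tfrac\tau2\|x\|\big]\le2e^{-(d-mH)\tau^2/8}.$$
There are at most $(nT+1)mH$ such pairs. Since $m\le n$ and $H\le\sqrt{L/\mu}$, a large enough $c_0$ ensures that, with probability at least $1/2$, none of these events occurs.

In that case, every omitted link has a negative argument at the query point, so it vanishes nearby. By induction over the queries, the truncated and true executions coincide. Then $k_a\le R$ for all $a$, and $\sum_ak_a\le\min\{C,T\}$.

**The error.** Suppose $R<H/2$ or $\min\{C,T\}<mH/2$. On the event above, at least $mH/2$ vectors remain unrevealed. There are two cases.

- If $\|\hat x\|\ge2\sqrt{mH}$, then $\|\hat x-x^\star\|^2\ge mH$.
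- Otherwise, each unrevealed coordinate of $\hat x$ is at most $\tau\sqrt{mH}\le1/4$. By (12), $\|\hat x-x^\star\|^2\ge mH/32$.

Averaged over the instance, the mean squared error is thus at least $D^2/64$. Some fixed instance violates the accuracy assumption. ∎

### D.2 Proof of Theorem 4

**The term $n$.** Let $f_i(x)=\frac\mu2\|x-\xi_i\mathbf u_i\|^2$, with coordinate vectors $\mathbf u_i$ and independent random signs $\xi_i$. The differences $f_i-f_j$ are affine, and $D^2=1/n$. If $\min\{C,T\}\le n/2$, then at least $n/2$ signs remain uniform given the transcript. The mean squared error is then at least $D^2/2$. Hence $\min\{C,T\}>n/2$ and $R\ge1$.

**Bumps from a clustering.** For $k\ge2$, put $\gamma_k=e_{k-1}-e_k\ge0$, and let $S$ be an optimal set of $k$ centers. For $o\in S$, define
$$w_o(i)=\min_{j\in S\setminus\{o\}}\delta_{ij}-\min_{j\in S}\delta_{ij}.$$
This function is $2$-Lipschitz and takes values in $[0,L]$. It is positive only if $o$ is the unique nearest center of $i$, so the supports are disjoint. Its mean is at least $\gamma_k$, because $S\setminus\{o\}$ has cost at least $e_{k-1}$. Scale each $w_o$ down to have mean exactly $\gamma_k$.

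**Contacts.** Since $e_n=0$, every $j\in[n]$ satisfies
$$je_j=j\sum_{k>j}\gamma_k\le\big(\max_kk^2\gamma_k\big)\,j\sum_{k>j}k^{-2}\le\max_kk^2\gamma_k.$$
Choose $k$ with $k^2\gamma_k\ge\Gamma$. Form $m=\lfloor k/2\rfloor\ge k/3$ pairs of bumps. Lemma 12 gives
$$\min\{C,T\}\ge\frac m2\Big(\frac1{24}\sqrt{\frac{\gamma_k}\mu}-1\Big)\ge\frac1{144}\sqrt{\frac\Gamma\mu}-\frac n4 .$$
Together with $\min\{C,T\}>n/2$, this proves $\min\{C,T\}=\Omega(n+\sqrt{\Gamma/\mu})$.

**Rounds.** We have $e_1=\sum_{k\ge2}\gamma_k\le\ln n\cdot\max_kk\gamma_k$. For a maximizing $k$, form two disjoint groups of $\lfloor k/2\rfloor$ bumps and sum each group. A sum of nonnegative functions with disjoint supports equals their maximum, so it remains $2$-Lipschitz and bounded by $L$. Lemma 12 with $m=1$ and $\gamma\ge e_1/(3\ln n)$, together with $R\ge1$, gives the bound on $R$.

**The term $\sqrt{L/\mu}$.** Take a two-client instance with $\delta_{12}=L$, for which $\Gamma=L/2$. Giving its average to all $n$ clients is admissible for any matrix. The two clients can simulate the $n$-client algorithm with $2T$ queries. The bound already proved, applied to two clients, gives $T=\Omega(\sqrt{L/\mu})$. ∎
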